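\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Assumption}[Theorem]{Assumption}
\newtheorem{Problem}[Theorem]{Problem}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\newcommand{\mi}{\mu_{\rm ini}}
\newcommand{\mt}{\mu_{\rm tar}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\sP}{\mathscr P}
\newcommand{\Pe}{\mathsf P}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\OT}{\operatorname{OT}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\e}{\varepsilon}
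\newcommand{\ha}{\widehat\alpha}
\newcommand{\hp}{\widehat\pi}

\begin{document}
\title{Soft-constrained Schr\"odinger bridge for generative AI:\\ Exact penalization and sharp convergence rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The soft-constrained Schr\"odinger bridge problem replaces the terminal constraint of the classical problem by $k$ times a penalty. Ma, Tan and Xu proved that the optimal policies converge at the rate $1/k$ when the penalty dominates the pointwise gap between the terminal and target densities. We show that in their setting the error is \emph{zero} once $k$ exceeds a finite threshold, and we determine the sharp threshold for their class of penalties.

We then remove the domination hypothesis. For any Lipschitz drift and any initial law with finite second moment, the Wasserstein penalty $W_2$ is exact for large $k$ if and only if the target has finite Fisher information. For the penalties $W_2^q$, $q>1$, and regular data, the policies converge at the exact order $k^{-1/(q-1)}$, and we identify the first-order correction. In particular, the linear rate holds for the plain penalty $W_2^2$ and cannot be improved there. None of the results requires early stopping.
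\end{abstract}

\noindent{\it 2020 AMS Mathematics subject classification:} 93E20, 49Q22, 60H10, 60J60.

\section{Introduction}

A generative model turns samples from a simple distribution into samples that resemble given data. Diffusion models \cite{Song} do this by running a stochastic differential equation. The Schr\"odinger bridge problem (SBP) selects the drift by a variational principle: among all controls that steer a reference diffusion from $\mi$ to $\mt$, take the one of least energy \cite{Follmer,DaiPra,Leonard,DeBortoli}.

The terminal constraint is hard to enforce in practice. Garg, Zhang and Zhou \cite{GZZ} and Ma, Tan and Xu \cite{MTX} therefore studied the soft-constrained Schr\"odinger bridge problem (SCSBP), in which one minimizes
\[
\E\Big[\frac12\int_0^T|\alpha_t|^2dt\Big]+kG({\rm Law}(X_T)),\qquad dX_t=(b(t,X_t)+\alpha_t)dt+dW_t,\quad X_0\sim\mi .
\]
Here the penalty $G\ge0$ vanishes only at $\mt$. Let $\ha^k$ and $V^k$ be the optimal policy and the value of the SCSBP, and let $\ha$ and $V$ be those of the SBP. The main result of \cite{MTX} (Theorem 4.1 for a Dirac initial law, Theorem 6.4 for a general one) concerns penalties satisfying
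\begin{equation}\label{dom}
|f_\mu(y)-f(y)|\le C_0\,\phi(y)\,G(\mu),
\end{equation}
where $f_\mu$ and $f$ are the densities of $\mu$ and $\mt$, and $\phi$ has Gaussian decay. Under further conditions on the data, it states that
\begin{equation}\label{old}
\sup_{|x|\le R}\int_0^T|\ha^k(t,x)-\ha(t,x)|\,dt\le \frac{C_R}{k}.
\end{equation}
Two questions remain. Is $1/k$ the true order of the error? And what happens without \eqref{dom}, which excludes the Wasserstein distance and all its powers?

\subsection{Overview of the Main Results and Contributions}

Our first result (Theorem \ref{thm:exact}) replaces the right side of \eqref{old} by zero. Let $\psi$ be the terminal potential of the SBP, defined in \eqref{pot}. Under \eqref{dom},
\[
\ha^k=\ha\quad\text{and}\quad V^k=V\qquad\text{for all }\ k>C_0\inf_{m\in\R}\int|\psi-m|\,\phi\,dy .
\]
This threshold is the best possible for the class \eqref{dom}, and it is finite in the setting of both theorems of \cite{MTX}. For a sub-Gaussian initial law it is finite exactly when $\int\phi|\log f|\,dy<\infty$. The penalty need not be convex, coercive or continuous.

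Our second result (Theorem \ref{thm:fisher}) dispenses with \eqref{dom}, and holds for every Lipschitz drift and every initial law with finite second moment. If $\mt$ has finite Fisher information, then each penalty $G\ge W_2(\cdot,\mt)$ gives $\ha^k=\ha$ for large $k$. If the Fisher information is infinite, then $G=W_2(\cdot,\mt)$ gives $V^k<V$ for all $k$. The same condition is necessary and sufficient for linear convergence of the values under the penalty $W_2^2$.

Our third result (Theorem \ref{thm:rate}) treats the policies for $G=W_2^q(\cdot,\mt)/q$ with $q>1$. It requires some regularity, which holds for instance for an affine drift, a Gaussian initial law and any target with a Lipschitz score. The error then has the exact order $k^{-1/(q-1)}$. For $q=2$ and an initial law of full support, we obtain
\[
\int_0^T\sup_{|x|\le R}\big|k\big(\ha^k-\ha\big)(t,x)-\nabla v(t,x)\big|\,dt\longrightarrow0,
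\]
where $\nabla v\not\equiv0$ is determined by a linearized Schr\"odinger system. We also find the leading constants for the value and for the terminal law. The difficulty is that the penalty gives no pointwise information on densities. We recover this information from a sharp entropy estimate and a local comparison argument for a Monge--Amp\`ere equation.

\subsection{Closely Related Literature}

The paper \cite{GZZ} treats the relative entropy penalty, and Wasserstein terminal costs appear in Gaussian density steering \cite{HW}. Three works subsequent to \cite{MTX} are close to ours. Jiang, Xu and Zhang \cite{JXZ} relax the marginals by quadratic transport costs. They prove weak convergence to the classical bridge when it exists, and quantitative asymptotics for discrete marginals, where it does not. Boutayeb and Missaoui \cite{BM} use a Sinkhorn divergence on the torus. Under a source condition they obtain the rate $1/k$ for the values and $k^{-1/2}$ for the controls in a weighted $L^2$ norm. Bayraktar, Ding and Horikawa \cite{BDH} prove a consistency bound of order $k^{-1/2}$ for a kinetic model with the relative entropy penalty. The last two models include interactions, which we do not consider. We know of no earlier exactness theorem for the SCSBP, and of no sharp rate for its policies under a Wasserstein penalty with non-Gaussian data.

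Several of our tools are known. That a norm penalty becomes exact beyond the dual norm of the multiplier is a classical principle \cite{Zangwill,Burke}, and Section \ref{sec:exact} applies it through an identity of Csisz\'ar's type \cite{Csiszar}. A dynamic form of that identity is used in \cite{BM}. Section \ref{sec:fisher} uses metric slopes \cite{AGS} and the gluing argument of Eckstein and Nutz \cite{EN}, which is also combined with a bound on the score in \cite{BDH}. The problem with penalty $W_2^2$ is one step of a minimizing movement scheme \cite{JKO}, and Monge--Amp\`ere maximum principles have been used for such schemes before, e.g., in \cite{Lee}. For linearized Schr\"odinger systems, see \cite{CL}.

\medskip
Section \ref{sec:prelim} sets up the problem. Sections \ref{sec:exact} and \ref{sec:fisher} prove the two exactness theorems. Section \ref{sec:exist} constructs the optimal policy for the quadratic penalty, and Section \ref{sec:rate} establishes the sharp rates.

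\section{Preliminary}\label{sec:prelim}

Let $X$ be the canonical process on $C([0,T];\R^d)$. We write $\sP_2$ for the probability measures on $\R^d$ with finite second moment, $\Pi(\mu,\mu')$ for the set of couplings, and $H(\cdot|\cdot)$ for the relative entropy. We set $\Ent(\mu)=\int f_\mu\log f_\mu\,dy$, with $\Ent(\mu)=\infty$ if $\mu$ has no density. Open balls are denoted by $B_r(x)$, and $B_r=B_r(0)$. The following assumption is in force throughout.

\begin{Assumption}\label{standing}
The drift $b:[0,T]\times\R^d\to\R^d$ is continuous, and $L$-Lipschitz in $x$. The laws $\mi,\mt$ belong to $\sP_2$, and $\mt$ has a density $f$ with $\Ent(\mt)<\infty$.
\end{Assumption}

Let $\PP$ be the law of $dX_t=b(t,X_t)dt+dW_t$ with $X_0\sim\mi$, and let $p(s,y;t,x)$ be the transition density. Put $p(x,y)=p(T,y;0,x)$ and $c(x,y)=-\log p(x,y)$. The density is continuous in $(x,y)$ and satisfies two-sided Gaussian bounds \cite[Theorem 1.2]{MPZ}. In particular,
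\begin{equation}\label{gauss}
p(s,y;0,x)\le C\quad(T/2\le s\le T),\qquad p(x,y)\ge e^{-C(1+|x|^2+|y|^2)},
\end{equation}
where $C$ depends only on $d,T,L$ and $\sup_t|b(t,0)|$.

Let $\mathcal A$ be the set of path laws $\QQ$ with $\QQ_{X_0}=\mi$ and $H(\QQ|\PP)<\infty$. By Girsanov's theorem, $X$ has drift $b+\alpha$ under such a law, and $H(\QQ|\PP)=\frac12\E^\QQ\int_0^T|\alpha_t|^2dt$. Its terminal law has a density and belongs to $\sP_2$. A \emph{penalty} is any map $G:\sP_2\to[0,\infty]$ that vanishes exactly at $\mt$.

\begin{Problem}[SCSBP]
For real $k>0$, find $\widehat\QQ^k\in\mathcal A$ that attains
\[
V^k=\inf_{\QQ\in\mathcal A}J^k(\QQ),\qquad J^k(\QQ)=H(\QQ|\PP)+kG(\QQ_{X_T}).
\]
\end{Problem}

\paragraph{The Static Problem and Its Potentials.}
A \emph{plan} is a probability measure on $\R^d\times\R^d$ with first marginal $\mi$. Let $\Pe(dx,dy)=\mi(dx)p(x,y)dy$. If $\pi$ is the law of $(X_0,X_T)$ under $\QQ\in\mathcal A$, then $H(\QQ|\PP)\ge H(\pi|\Pe)$, with equality exactly when $d\QQ/d\PP=(d\pi/d\Pe)(X_0,X_T)$. We may therefore optimize over plans. Thus $V^k=\inf_{\mu\in\sP_2}\{S(\mu)+kG(\mu)\}$, where
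\begin{equation}\label{split}
\begin{gathered}
S(\mu):=\inf_{\pi\in\Pi(\mi,\mu)}H(\pi|\Pe)=\Ent(\mu)+\OT(\mu),\\
\OT(\mu):=\inf_{\pi\in\Pi(\mi,\mu)}\Big\{\int c\,d\pi+H(\pi|\mi\otimes\mu)\Big\}.
\end{gathered}
\end{equation}
By \eqref{gauss}, $\OT$ is finite on $\sP_2$. So the entropy condition in Assumption \ref{standing} says precisely that the value $V=S(\mt)$ of the SBP is finite. Clearly $0\le V^k\le V$.

The cost $c$ is bounded below and belongs to $L^1(\mi\otimes\mt)$. By \cite[Theorem 4.2]{Nutz}, $\OT(\mt)$ has a unique minimizer $\hp$, whose log-density with respect to $e^{-c}\mi\otimes\mt$ is the sum of an integrable function of $x$ and an integrable function of $y$. Absorbing $\log f$ into the latter, we get
\begin{equation}\label{pot}
\frac{d\hp}{d\Pe}(x,y)=e^{a(x)+\psi(y)},\qquad a\in L^1(\mi),\quad\psi\in L^1(\mt),
\end{equation}
where $\psi=-\infty$ exactly on $\{f=0\}$. Define
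\begin{equation}\label{h}
h(t,x)=\int p(T,y;t,x)e^{\psi(y)}dy,\qquad \bar h(y)=\int p(x,y)e^{a(x)}\mi(dx).
\end{equation}
The marginal constraints read $h(0,\cdot)=e^{-a}$, $\mi$-a.e., and $f=e^\psi\bar h$, $\mt$-a.e. The solution $\widehat\QQ$ of the SBP has density process $e^{a(X_0)}h(t,X_t)$. Hence its control is the feedback $\ha=\nabla\log h$ on $(0,T)\times\R^d$ (see \cite{Follmer,DaiPra}). The same holds for every plan of finite entropy that has the product form \eqref{pot}. Under $\widehat\QQ$, the laws of $X_T$ given $X_t=x$ and of $X_0$ given $X_T=y$ are
\[
\hp_{t,x}(dy)=\frac{p(T,y;t,x)e^{\psi(y)}}{h(t,x)}\,dy,\qquad
\hp^y(dx)=\frac{p(x,y)e^{a(x)}}{\bar h(y)}\,\mi(dx).
\]
We abbreviate $\hp_x=\hp_{0,x}$. We call a bounded Borel set $K$ \emph{regular} if $\mi(K)>0$, $a$ is bounded on $K$, and $h(0,\cdot)=e^{-a}$ on $K$. Every set of positive $\mi$-measure contains a regular set.

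\begin{Lemma}\label{lem:id}
If $\pi\in\Pi(\mi,\mu)$ and $\psi\in L^1(\mu)$, then
\[
H(\pi|\Pe)=V+H(\pi|\hp)+\int\psi\,d(\mu-\mt).
\]
\end{Lemma}
\begin{proof}
Since $\mu(f=0)=0$, we have $\pi\ll\Pe$ if and only if $\pi\ll\hp$. If these fail, both sides are infinite. Otherwise, integrate $\log\frac{d\pi}{d\Pe}=\log\frac{d\pi}{d\hp}+a+\psi$ against $\pi$, and use $V=\int a\,d\mi+\int\psi\,d\mt$.
\end{proof}

\paragraph{Two Parabolic Estimates.}
Set $b(t,\cdot)=b(T,\cdot)$ for $t>T$. We use two classical interior estimates for weak solutions of $\partial_tu+\frac12\Delta u+b\cdot\nabla u=0$; see \cite{AS,Lieberman}.
\begin{itemize}
\item[(P1)] Let $u\ge0$ be a solution in $(0,T')\times B_{R+1}$, and let $T''<T'$. For $0<s<t\le T''$ and $x,x'\in B_R$,
\[
u(t,x)\le u(s,x')\exp\Big\{C\Big(1+\frac{|x-x'|^2}{t-s}\Big)\Big\},\qquad C=C(b,d,R,T',T'').
\]
\item[(P2)] If $x\in B_R$, $r\le1$, and $u$ is a solution near the cylinder $Q=[t,t+r^2]\times B_r(x)$, then $|\nabla u(t,x)|\le C_Rr^{-1}\sup_Q|u|$. Moreover, a locally bounded and pointwise convergent sequence of solutions converges locally uniformly, together with its spatial gradients.
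\end{itemize}
Applying (P1) to solutions with bounded nonnegative terminal data, and letting $s\downarrow0$, gives
\begin{equation}\label{kernel}
p(T,y;t,x)\le C_{t,R}\,p(x',y),\qquad 0<t<T,\quad x,x'\in B_R,\quad y\in\R^d .
\end{equation}
In particular, $h$ is finite on $(0,T)\times\R^d$.

\section{Exactness for Density-Dominating Penalties}\label{sec:exact}

Let $\phi:\R^d\to(0,1]$ be integrable, and define
\[
G_\phi(\mu)=\Big\|\frac{f_\mu-f}{\phi}\Big\|_{L^\infty},\qquad k_\phi=\inf_{m\in\R}\int|\psi-m|\,\phi\,dy\in[0,\infty],
\]
with $G_\phi(\mu)=\infty$ if $\mu$ has no density. Condition \eqref{dom}, understood almost everywhere, says that $G\ge G_\phi/C_0$ on the measures with a density.

\begin{Theorem}\label{thm:exact}
{\rm(i)} If $G$ satisfies \eqref{dom} and $k>C_0k_\phi$, then $\widehat\QQ$ is the unique solution of the SCSBP. In particular $\ha^k=\ha$, $V^k=V$, and the optimal terminal law is $\mt$.

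{\rm(ii)} If $G=G_\phi/C_0$ and $k<C_0k_\phi$, then $V^k<V$.
\end{Theorem}

\begin{proof}
By rescaling $G$ we may assume $C_0=1$.

(i) Let $\QQ\in\mathcal A$ have terminal law $\mu$ with $G(\mu)<\infty$. Then $f_\mu\le f+G(\mu)\phi$, so $\psi\in L^1(\mu)$. Constants integrate to zero against $\mu-\mt$, so $|\int\psi\,d(\mu-\mt)|\le k_\phi G(\mu)$. Lemma \ref{lem:id} yields
\[
J^k(\QQ)\ge V+(k-k_\phi)G(\mu).
\]
Since $J^k(\widehat\QQ)=V$, the law $\widehat\QQ$ is optimal. Any optimal law has $\mu=\mt$, hence solves the SBP and equals $\widehat\QQ$.

(ii) We assume $V^k=V$ and prove $k\ge k_\phi$. Fix a regular set $K$, let $\lambda=\mi(\cdot\,|K)$, and put $E_n=\{y:|y|\le n,\ |\psi(y)|\le n\}$, with $n$ so large that $E_n$ has positive measure. Let $s$ be a Borel function with bounded support such that $|s|\le1$, $\int s\phi\,dy=0$ and $\{s<0\}\subset E_n$. For small $\e>0$,
\[
\pi_\e=\hp+\e\,\lambda\otimes(s\phi\,dy)
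\]
is a plan, and its second marginal has penalty at most $\e$. Therefore
\begin{equation}\label{pert}
H(\pi_\e|\Pe)\ge V-k\e .
\end{equation}
Suppose that $\{f=0\}$ has positive Lebesgue measure. Take $s$ to be a positive constant on a bounded non-null subset of it, a negative constant on $E_n$, and zero elsewhere. Then $H(\pi_\e|\Pe)=V+\e\log\e\int s^+\phi\,dy+O(\e)$, contrary to \eqref{pert}. Hence $\psi$ is finite a.e.

Now let $m_n$ be a median of $\psi$ under $\mathbf 1_{E_n}\phi\,dy$. Take $s=-\mathbf 1_{E_n}{\rm sign}(\psi-m_n)$, choosing ${\rm sign}(0)\in[-1,1]$ so that $\int s\phi\,dy=0$. Then $d\pi_\e/d\hp=1+O(\e)$ uniformly, so $H(\pi_\e|\hp)=O(\e^2)$. Lemma \ref{lem:id} and \eqref{pert} give
\[
\int_{E_n}|\psi-m_n|\,\phi\,dy\le k .
\]
Restricting the integral to a fixed $E_{n_0}$ shows that $(m_n)$ is bounded. Fatou's lemma along a convergent subsequence gives $k_\phi\le k$.
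\end{proof}

Finiteness of the threshold can be read off from the data.

\begin{Corollary}\label{cor}
Suppose that $\int|y|^2\phi\,dy<\infty$ and $\int e^{\delta|x|^2}d\mi<\infty$ for some $\delta>0$. Then $k_\phi<\infty$ if and only if $\int\phi|\log f|\,dy<\infty$.
\end{Corollary}

\begin{proof}
Either condition forces $f>0$ a.e., so that $\log f=\psi+\log\bar h$ a.e. Restricting the integral in \eqref{h} to a regular set gives $\log\bar h(y)\ge-C(1+|y|^2)$. Thus $-|\psi|-C(1+|y|^2)\le\log f\le f$, which proves the ``only if'' part.

For the converse we need an upper bound on $\bar h$. Fix $y'$ with $\bar h(y')<\infty$, and put $M(y)=\int|x|^2\hp^y(dx)$. By Jensen's inequality and \eqref{gauss}, for a.e.\ $y$,
\[
\frac{\bar h(y')}{\bar h(y)}=\int e^{c(x,y)-c(x,y')}\hp^y(dx)\ge e^{-C(1+M(y))}.
\]
So $\log\bar h\le C(1+M)$. Young's inequality and $\phi\le1$ give $\delta M\phi\le e^{\delta M}f+\phi|\log f|$. Finally, $\int e^{\delta M}f\,dy\le\int e^{\delta|x|^2}d\mi$ by Jensen's inequality. Hence $\phi\log\bar h$ is integrable, and so is $\phi\psi$.
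\end{proof}

\begin{Remark}
(i) Both convergence theorems of \cite{MTX} fall under Theorem \ref{thm:exact}. In their Theorem 4.1, $\mi=\delta_{x_0}$ and $\psi=\log(f/p(x_0,\cdot))$ is assumed bounded, so $k_\phi<\infty$. In their Theorem 6.4, the standing assumptions give $|\log f|\le C(1+|y|^2)$. They also give $\int e^{\xi}d\mi<\infty$, where $\xi(y)=\int c(x,y)\mi(dx)$; see their Assumptions 5.4 and 5.8(ii). The Gaussian upper bound implies $\xi(y)\ge\delta|y|^2-C$ for some $\delta>0$, so Corollary \ref{cor} applies.

(ii) In \cite{MTX} the penalty is also required to be $W_2$-continuous. This requirement should be dropped when \eqref{dom} is imposed on all densities, since densities can converge in $W_2$ without converging uniformly. Our definition includes the penalty $W_2(\cdot,\mt)+{\rm const}\cdot G_\phi$ of \cite[Example 3.5]{MTX}.
\end{Remark}

\section{Exactness for Wasserstein Penalties}\label{sec:fisher}

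We now drop \eqref{dom}. The Fisher information of the target is $I(\mt)=\int_{\{f>0\}}|\nabla f|^2/f\,dy$ if $f\in W^{1,1}(\R^d)$, and $I(\mt)=\infty$ otherwise. Put
\[
\ell=\sup_{\mu\ne\mt}\frac{(V-S(\mu))^+}{W_2(\mu,\mt)} .
\]

\begin{Theorem}\label{thm:fisher}
There is a constant $C$, depending only on $d,T,L$, $\sup_t|b(t,0)|$ and the second moments of $\mi$ and $\mt$, such that
\begin{equation}\label{ell}
\sqrt{I(\mt)}-C\le\ell\le\max\big\{V,\sqrt{I(\mt)}+C\big\}.
\end{equation}
Moreover, the following hold for every $q>1$.

{\rm(i)} If $I(\mt)<\infty$ and $G\ge W_2(\cdot,\mt)$, then $\widehat\QQ$ is the unique solution of the SCSBP for all $k>\ell$.

{\rm(ii)} If $I(\mt)<\infty$ and $G\ge W_2^q(\cdot,\mt)/q$, then $V-V^k\le\frac{q-1}{q}(\ell^q/k)^{1/(q-1)}$. Every optimal terminal law $\mu$ satisfies $W_2(\mu,\mt)\le(q\ell/k)^{1/(q-1)}$.

{\rm(iii)} Suppose that $I(\mt)=\infty$. For $G=W_2(\cdot,\mt)$ we have $V^k<V$ for all $k$. For $G=W_2^q(\cdot,\mt)/q$ we have $\limsup_{k\to\infty}k^{1/(q-1)}(V-V^k)=\infty$.
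\end{Theorem}

The proof needs a bound on the score of the reference diffusion. For smooth bounded coefficients such bounds go back to Sheu \cite{Sheu}. We include a proof for Lipschitz drifts, which combines the Bismut--Elworthy--Li formula \cite{EL} with Jensen's inequality in the spirit of \cite{ATW}.

\begin{Lemma}\label{lem:score}
There is a constant $C$, depending only on $d,T,L$ and $\sup_t|b(t,0)|$, such that
\[
|c(x,y)-c(x,y')|\le C(1+|x|+|y|+|y'|)\,|y-y'|,\qquad x,y,y'\in\R^d.
\]
\end{Lemma}

\begin{proof}
Assume first that $b$ is smooth with bounded spatial derivatives. Fix $x$. For $0\le s\le T/2$ put $u_s(y)=p(T-s,y;0,x)$ and $D_s=\dv b(T-s,\cdot)$. Then $|D_s|\le dL$, and $u_s\le M$ for the constant $M$ given by \eqref{gauss}. Let $dY_s=-b(T-s,Y_s)ds+dW_s$ with $Y_0=y$. By the forward equation and It\^o's formula, $u_s(Y_s)-\int_0^s(D_ru_r)(Y_r)dr$ is a bounded martingale. Hence
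\begin{equation}\label{duhamel}
u_0(y)=\E[u_{T/2}(Y_{T/2})]-\int_0^{T/2}\E[(D_su_s)(Y_s)]\,ds .
\end{equation}
Also, $m_s=\E[u_s(Y_s)]$ satisfies $|m_s'|\le dL\,m_s$, so $e^{-dLT}u_0(y)\le m_s\le e^{dLT}u_0(y)$.

For a unit vector $e$ and a bounded function $g$, the Bismut--Elworthy--Li formula reads
\[
\partial_e\E[g(Y_s)]=\E[g(Y_s)N_s],\qquad N_s=\frac1s\int_0^s\partial_eY_r\cdot dW_r .
\]
Since $|\partial_eY_r|\le\exp(LT)$, we have $\E\exp(sN_s^2/C)\le2$ for a suitable $C$. Jensen's inequality under the probability with density $u_s(Y_s)/m_s\le M/m_s$ gives
\[
\E[u_s(Y_s)|N_s|]\le Cs^{-1/2}m_s\sqrt{\log(2M/m_s)}\le Cs^{-1/2}u_0(y)(1+|x|+|y|),
\]
where the last step uses the lower bound in \eqref{gauss}. Differentiating \eqref{duhamel}, we obtain $|\nabla_yc(x,y)|\le C(1+|x|+|y|)$.

For general $b$, take mollifications $b_n$. The constants above are uniform in $n$, so the functions $c_n(x,\cdot)$ are locally bounded and locally Lipschitz, uniformly in $n$. The laws $p_n(x,y)dy$ converge weakly to $p(x,y)dy$. Hence $c_n(x,\cdot)\to c(x,\cdot)$ locally uniformly, and the estimate passes to the limit.
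\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fisher}]
Write $r=W_2(\mu,\mt)$, and suppose that $r\le1$. Let $(U,Y)$ have any law in $\Pi(\mi,\mu)$. Choose $Y'\sim\mt$ optimally coupled with $Y$, and conditionally independent of $U$ given $Y$. By data processing, the mutual information of $(U,Y')$ is at most that of $(U,Y)$. By Lemma \ref{lem:score} and the Cauchy--Schwarz inequality, $\E|c(U,Y')-c(U,Y)|\le Cr$. Thus $\OT(\mt)\le\OT(\mu)+Cr$. Exchanging the two measures gives
\begin{equation}\label{lip}
|\OT(\mu)-\OT(\mt)|\le Cr .
\end{equation}
The entropy is displacement convex, and its metric slope is the square root of the Fisher information. That is, by \cite[Theorems 2.4.9 and 10.4.6]{AGS},
\[
\sup_{\mu\neq\mt}\frac{(\Ent(\mt)-\Ent(\mu))^+}{W_2(\mu,\mt)}=\limsup_{\mu\to\mt}\frac{(\Ent(\mt)-\Ent(\mu))^+}{W_2(\mu,\mt)}=\sqrt{I(\mt)} .
\]
Combine this with \eqref{split} and \eqref{lip} for $r\le1$, and use $V-S(\mu)\le V$ for $r\ge1$. This proves \eqref{ell}.

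Parts (i) and (ii) follow from $J^k(\QQ)\ge V-\ell r+kG(\mu)$, where $\mu=\QQ_{X_T}$. In (i) the right side exceeds $V$ unless $r=0$. In (ii) we maximize $\ell r-kr^q/q$ over $r$, and note that an optimal law has $kr^q/q\le\ell r$.

In (iii) we have $\ell=\infty$, which gives the first claim. If the second failed, then $V-V^k\le Ck^{-1/(q-1)}$ for all $k\ge1$. For $0<r\le1$, the choice $k=r^{1-q}$ would give $V-S(\mu)\le V-V^k+kr^q/q\le(C+1)r$. This contradicts $\ell=\infty$.
\end{proof}

\section{Existence of Optimal Policies for the Quadratic Penalty}\label{sec:exist}

For $G=W_2^2(\cdot,\mt)/2$ and $k=1/\tau$, the SCSBP reduces to
\begin{equation}\label{quad}
V_\tau=\inf\Big\{H(\pi|\Pe)+\frac1{2\tau}W_2^2(\mu,\mt):\ \mu\in\sP_2,\ \pi\in\Pi(\mi,\mu)\Big\}.
\end{equation}
We show that its solution has product form, and that its terminal potential comes from an optimal transport map. An analogous structure is proved in \cite{JXZ} for discrete marginals. Our argument adapts the usual computation of the first variation of $W_2^2$, cf.\ \cite[Section 7.2]{Santambrogio}.

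Let $\mu\in\sP_2$ be equivalent to Lebesgue measure. By Brenier's theorem there is a unique convex $\Phi_\mu:\R^d\to\R$ with $\Phi_\mu(0)=0$ and $(\nabla\Phi_\mu)_\#\mu=\mt$. Its Legendre transform satisfies $(\nabla\Phi_\mu^*)_\#\mt=\mu$. The following stability property is standard.

\begin{Lemma}\label{lem:brenier}
If $\mu_n,\mu\in\sP_2$ are equivalent to Lebesgue measure and $\mu_n\to\mu$ in total variation, then $\Phi_{\mu_n}\to\Phi_\mu$ locally uniformly.
\end{Lemma}

\begin{proof}
Suppose that $Me\in\partial\Phi_{\mu_n}(y_0)$, with $M\ge0$, $|e|=1$ and $y_0\in B_R$. By monotonicity, $|\nabla\Phi_{\mu_n}|\ge M/3$ a.e.\ on $B_1(y_0+2e)$. For large $n$, the $\mu_n$-measure of this ball is bounded below uniformly in $y_0$ and $e$. Since $\int|\nabla\Phi_{\mu_n}|^2d\mu_n=\int|z|^2d\mt$, we get $M\le C_R$. The sequence is therefore precompact for locally uniform convergence. Along a convergent subsequence the gradients converge a.e., so the gradient of the limit pushes $\mu$ to $\mt$. By uniqueness, the limit is $\Phi_\mu$.
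\end{proof}

\begin{Proposition}\label{prop:EL}
For each $\tau>0$, problem \eqref{quad} has a unique solution $(\mu^\tau,\pi^\tau)$. The law $\mu^\tau$ is equivalent to Lebesgue measure, and
\begin{equation}\label{EL}
\frac{d\pi^\tau}{d\Pe}=e^{a^\tau(x)+\psi^\tau(y)},\qquad \frac{|y|^2}2+\tau\psi^\tau(y)=\Phi_{\mu^\tau}(y)+{\rm const}.
\end{equation}
Thus the optimal policy is $\alpha^\tau=\nabla\log h^\tau$, where $h^\tau$ and $\bar h^\tau$ are defined by \eqref{h} with $(a^\tau,\psi^\tau)$ in place of $(a,\psi)$.
\end{Proposition}

\begin{proof}
The relative entropy is strictly convex and has weakly compact sublevel sets. The map $W_2^2(\cdot,\mt)$ is convex and weakly lower semicontinuous. This gives existence and uniqueness. We write $(\mu,\pi)$ for the solution and $\rho=d\pi/d\Pe$.

The plan $(1-\e)\pi+\e\Pe$ has cost at most $V_\tau+\Pe(\rho=0)\,\e\log\e+O(\e)$, by convexity. Hence $\rho>0$, $\Pe$-a.e., and $\mu$ is equivalent to Lebesgue measure.

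Let $u(x,y)$ be bounded, vanish for $y\notin B_R$, and have conditional mean zero given $x$ under $\pi$. For small $\e>0$, $(1+\e u)\pi$ is a plan; call its second marginal $\mu_\e$. In the Kantorovich dual problem, the potential $|y|^2/2-\Phi_{\mu_\e}$ is optimal for $\mu_\e$ and admissible for $\mu$. Hence
\[
\tfrac12W_2^2(\mu_\e,\mt)-\tfrac12W_2^2(\mu,\mt)\le\e\int\big(\tfrac12|y|^2-\Phi_{\mu_\e}(y)\big)u\,d\pi .
\]
Let $\psi^\tau=(\Phi_\mu-|y|^2/2)/\tau$. We use the optimality of $\pi$, divide by $\e$, and let $\e\downarrow0$. By Lemma \ref{lem:brenier}, we obtain $\int(\log\rho-\psi^\tau)u\,d\pi\ge0$. The same holds for $-u$. Therefore $\log\rho-\psi^\tau$ is a function of $x$ alone on $\R^d\times B_R$. As $R$ is arbitrary, \eqref{EL} follows.
\end{proof}

\section{Convergence Results for Powers of the Wasserstein Distance}\label{sec:rate}

In this section we impose the following regularity. A function $u$ is \emph{$\kappa$-semiconcave} if $u-\kappa|\cdot|^2/2$ is concave.

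\begin{Assumption}\label{reg}
We have $\mt\ne\PP_{X_T}$, and there is $\kappa>0$ such that:

{\rm(i)} $c$ is $\kappa$-semiconcave in each of its two variables;

{\rm(ii)} $\psi$ has a real-valued version with a $\kappa$-Lipschitz gradient.
\end{Assumption}

The condition $\mt\ne\PP_{X_T}$ only excludes the trivial case in which $\psi$ is constant and no control is needed. Part (ii) says that the policy of the SBP is Lipschitz at the terminal time; Proposition 4.5 of \cite{MTX} assumes this at all times. By (i), $e^{\kappa|y|^2/2}\bar h(y)$ is convex. It is finite a.e., hence finite everywhere and locally Lipschitz. We may thus take $f=e^\psi\bar h$ everywhere, and then $\log f$ is locally Lipschitz.

\begin{Example}
Let $b$ be affine in $x$, and let $f>0$ have a Lipschitz score $\nabla\log f$. Let $\mi$ be compactly supported (e.g., a Dirac mass) or strongly log-concave (e.g., Gaussian). Then (i) and (ii) hold.

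Indeed, $c$ is a quadratic polynomial, which gives (i). Next, $\psi=\log f-\log\bar h$ and
\[
D^2\log\bar h(y)=-D_y^2c+{\rm Cov}_{\hp^y}\big(\nabla_yc(\cdot,y)\big).
\]
So it suffices to bound the covariance of $\hp^y$ uniformly in $y$. This is immediate for compact support. In the other case we argue as in \cite{CP}. The function $x\mapsto h(0,x)/p(x,y)$ is an integral of exponentials of affine functions, hence log-convex. So $\hp^y$ has a log-concave density with respect to $\mi$, and the Brascamp--Lieb inequality gives the bound.
\end{Example}

The first-order correction is described by a linear problem: find Borel functions $\zeta,\chi$ such that $Z(x,y)=\zeta(x)+\chi(y)$ belongs to $L^2(\hp)$ and
\begin{equation}\label{lin}
\begin{aligned}
\int Z(x,y)\,\hp_x(dy)&=0&&\text{for $\mi$-a.e.\ }x,\\
\int Z(x,y)u(y)\,d\hp&=-\int\nabla u\cdot\nabla\psi\,d\mt&&\text{for all }u\in C_c^\infty(\R^d).
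\end{aligned}
\end{equation}
For a Dirac initial law this gives $\chi=\dv(f\nabla\psi)/f$, up to a constant.

\begin{Theorem}\label{thm:rate}
Let Assumption \ref{reg} hold. Then \eqref{lin} has a solution, and $\chi$ is unique up to an additive constant. The function $v(t,x)=\int\chi\,d\hp_{t,x}$ is well defined on $(0,T)\times\R^d$, and $\nabla v\not\equiv0$.

Let $G=W_2^q(\cdot,\mt)/q$ with $q>1$, and put
\[
\Lambda=\int|\nabla\psi|^2d\mt\in(0,\infty),\qquad \e_k=\Lambda^{\frac{2-q}{2(q-1)}}\,k^{-\frac1{q-1}} .
\]
For every $k$ the SCSBP has a solution, and each solution $\widehat\QQ^k$ has a feedback policy $\ha^k$. The following hold as $k\to\infty$, for any choice of solutions.

{\rm(i)} We have $V-V^k\sim\frac{q-1}q\Lambda\e_k$ and $W_2(\widehat\QQ^k_{X_T},\mt)\sim\sqrt\Lambda\,\e_k$. For some $C>0$ and all large $k$,
\[
C^{-1}\e_k^2\le\E^{\widehat\QQ^k}\int_0^T|\ha^k-\ha|^2(t,X_t)\,dt\le C\e_k^2 .
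\]

{\rm(ii)} Let $R>0$ and $0<t_0<T$. If $\mi$ has full support, $t_0=0$ is also allowed. For all large $k$,
\begin{equation}\label{point}
|\ha^k(t,x)-\ha(t,x)|\le\frac{C_{t_0,R}\,\e_k}{\sqrt{T-t}},\qquad(t,x)\in(t_0,T)\times B_R .
\end{equation}
Furthermore,
\begin{equation}\label{profile}
\int_{t_0}^T\sup_{x\in B_R}\Big|\frac{\ha^k(t,x)-\ha(t,x)}{\e_k}-\nabla v(t,x)\Big|\,dt\longrightarrow0 .
\end{equation}
\end{Theorem}

\begin{Remark}
For $q=2$ we have $\e_k=1/k$. If $\mi$ has full support, as in \cite[Theorem 6.4]{MTX}, we obtain \eqref{old} for large $k$, with a matching lower bound when $R$ is large. As an illustration, take $b=0$, $T=1$, $\mi=\delta_0$ and $\mt=N(m,I_d)$. Then $\ha\equiv m$ and $\ha^k\equiv km/(k+1)$, in agreement with $\chi(y)=-m\cdot y$ and $\nabla v\equiv-m$. For the same data, the penalty $W_2$ has the threshold $\ell=|m|$.
\end{Remark}

We first analyze \eqref{quad} as $\tau\downarrow0$, and reduce the general case to it at the end.

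\subsection{The Convergence of the Value Function and the Entropy}

Comparing $\pi^\tau$ with $\hp$ gives only $H(\pi^\tau|\hp)=O(\tau)$. The sharp order comes from a better competitor, obtained by moving the endpoint of $\hp$ with the proximal map of $\psi$.

\begin{Proposition}\label{prop:energy}
For $0<\tau\le1/(4\kappa)$,
\begin{equation}\label{entropy}
H(\pi^\tau|\hp)\le4\kappa(\Lambda+d\kappa)\,\tau^2 .
\end{equation}
Moreover, $V-V_\tau=\Lambda\tau/2+O(\tau^2)$, $W_2(\mu^\tau,\mt)=\sqrt\Lambda\,\tau+O(\tau^{3/2})$, and
\begin{equation}\label{weak}
\frac1\tau\int u\,d(\mu^\tau-\mt)\longrightarrow-\int\nabla u\cdot\nabla\psi\,d\mt,\qquad u\in C_c^\infty(\R^d).
\end{equation}
\end{Proposition}

\begin{proof}
The function $y\mapsto\psi(y)+|y-z|^2/(2\tau)$ is $1/(2\tau)$-strongly convex. Let $\theta(z)$ be its minimizer and $\underline\psi(z)$ its minimum. Then $\theta=({\rm id}+\tau\nabla\psi)^{-1}$ is bi-Lipschitz, and $\theta={\rm id}-\tau\beta$ with $\beta=\nabla\psi\circ\theta=\nabla\underline\psi$. We have
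\[
{\rm Lip}(\beta)\le2\kappa,\qquad|\beta-\nabla\psi|\le\kappa\tau|\beta|,\qquad|\beta|\le2|\nabla\psi| .
\]
Taylor's formula then gives
\begin{equation}\label{moreau}
\int(\underline\psi-\psi)\,d\mt=-\Lambda\tau/2+O(\tau^2).
\end{equation}
Let $\gamma(dy,dz)$ be the optimal coupling of $\mu^\tau$ and $\mt$, and let $\widetilde\pi$ be the image of $\hp$ under $(x,z)\mapsto(x,\theta(z))$. Since $\psi$ has quadratic growth, Lemma \ref{lem:id} applies to both $\pi^\tau$ and $\widetilde\pi$. We use strong convexity for the first, and the coupling $(\theta(z),z)$ for the second, to get
\begin{equation}\label{sandwich}
H(\pi^\tau|\hp)+\frac1{4\tau}\int|y-\theta(z)|^2d\gamma\ \le\ V_\tau-V-\int(\underline\psi-\psi)\,d\mt\ \le\ H(\widetilde\pi|\hp).
\end{equation}

To bound the right side, fix $x$ with $\hp_x\in\sP_2$, which holds for $\mi$-a.e.\ $x$. Write $\hp_x=e^{-U}dz$. The function $U=c(x,\cdot)-\psi+{\rm const}$ is $2\kappa$-semiconcave. Almost everywhere, $\tau D\beta$ is symmetric with eigenvalues in $[-\frac12,\frac12]$, and on this interval $-\log(1-s)\le s+s^2$. A change of variables yields
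\begin{align*}
H(\theta_\#\hp_x|\hp_x)&=\int\big[U\circ\theta-U-\log\det(I_d-\tau D\beta)\big]e^{-U}dz\\
&\le\tau\int\dv(\beta e^{-U})\,dz+\tau^2\int\big(\kappa|\beta|^2+4d\kappa^2\big)d\hp_x .
\end{align*}
Both $\beta$ and $\nabla U$ grow at most linearly, the latter by Lemma \ref{lem:score}. So $\beta e^{-U}\in W^{1,1}(\R^d)$, and the integral of its divergence vanishes. Integrating in $x$ gives $H(\widetilde\pi|\hp)\le4\kappa(\Lambda+d\kappa)\tau^2$.

Now \eqref{sandwich} proves \eqref{entropy} and, with \eqref{moreau}, the expansion of $V_\tau$. It also gives
\[
\|y-z+\tau\nabla\psi(z)\|_{L^2(\gamma)}\le\|y-\theta(z)\|_{L^2(\gamma)}+O(\tau^2)=O(\tau^{3/2}).
\]
The expansion of $W_2$ follows. So does \eqref{weak}, by a Taylor expansion of $u(y)-u(z)$.
\end{proof}

\subsection{Stability of the Potentials}

From now on, all estimates hold for sufficiently small $\tau$, and constants do not depend on $\tau$. Both the constants and the range of $\tau$ may depend on the balls and regular sets involved. Put
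\[
A=e^{a^\tau-a},\qquad w=\psi^\tau-\psi,\qquad\text{so that}\qquad \frac{d\pi^\tau}{d\hp}=A(x)e^{w(y)} .
\]
The relative entropy dominates the squared Hellinger distance, and $|s^2-1|\le2|s-1|+(s-1)^2$. Thus \eqref{entropy} implies
\begin{equation}\label{hell}
\int\big(\sqrt A\,e^{w/2}-1\big)^2d\hp\le C\tau^2,\qquad\int|Ae^w-1|\,d\hp\le C\tau .
\end{equation}
Hence each regular set $K$ contains a point $x_K=x_K(\tau)$ such that
\begin{equation}\label{xK}
\int\big(\sqrt{A(x_K)}\,e^{w/2}-1\big)^2d\hp_{x_K}\le C\tau^2 .
\end{equation}
Fix a regular set $K_0$. We may add a constant to $\psi^\tau$ and subtract it from $a^\tau$, and we use this freedom to arrange $A(x_{K_0})=1$. On any ball, the density of $\hp_x$ is bounded below uniformly in $x\in K$. So \eqref{xK} for $K_0$ gives
\begin{equation}\label{local}
\int_{B_R}(e^{w/2}-1)^2dy\le C\tau^2,\qquad\int_{B_R}|e^w-1|\,dy\le C\tau .
\end{equation}
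Comparing \eqref{xK} with \eqref{local} on $B_1$ shows that $A(x_K)=1+O(\tau)$ for every regular $K$. Therefore
\begin{equation}\label{tails}
\int(e^{w/2}-1)^2d\hp_{x_K}\le C\tau^2,\qquad\int|e^w-1|\,d\hp_{x_K}\le C\tau .
\end{equation}
The next result upgrades \eqref{local} to a pointwise bound. It plays the role that hypothesis \eqref{dom} plays in \cite{MTX}.

\begin{Proposition}\label{prop:sup}
For every $R>0$, we have $\sup_{B_R}|w|\le C_R\tau$ for all small $\tau$.
\end{Proposition}

\begin{proof}
\emph{Step 1: an estimate for $\bar h^\tau$.} Let $D(y)=\int p(x,y)e^{a(x)}|A(x)-1|\,\mi(dx)$, so that $|\bar h^\tau-\bar h|\le D$. Since $|A-1|e^w\le|Ae^w-1|+|e^w-1|$, we deduce from \eqref{hell} and \eqref{local} that
\[
\int_{B_{R+1}}De^{\psi+w}dy=\int_{\R^d\times B_{R+1}}|A-1|e^w\,d\hp\le C\tau .
\]
By Assumption \ref{reg}(i), the function $\widetilde D=e^{\kappa|y|^2/2}D$ is convex, with values in $[0,\infty]$. Let $y_0\in B_R$. Of any two points symmetric about $y_0$, at least one satisfies $\widetilde D\ge\widetilde D(y_0)$. So this inequality holds on at least half of $B_1(y_0)$. Using \eqref{local} again,
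\[
\widetilde D(y_0)\big(\tfrac12|B_1|-C\tau\big)\le\int_{B_1(y_0)}\widetilde De^w\,dy\le C\tau .
\]
Thus $|\bar h^\tau-\bar h|\le C\tau$ on $B_R$. The density of $\mu^\tau$ is $f^\tau=e^{\psi^\tau}\bar h^\tau$, and $\bar h$ is positive and continuous. We conclude that
\begin{equation}\label{step1}
|\log f^\tau-\log f-w|\le C\tau\quad\text{on each ball}.
\end{equation}

\emph{Step 2: a rough bound.} By \eqref{hell}, $\mu^\tau\to\mt$ in total variation. Since $\Phi_{\mt}=|y|^2/2$, Lemma \ref{lem:brenier} and \eqref{EL} show that $\tau(w-w(0))\to0$ locally uniformly. By \eqref{local}, $|w|\le1$ at some point of $B_1$. Hence $\tau w\to0$ locally uniformly.

\emph{Step 3: barriers.} Put $\Phi=|y|^2/2+\tau\psi^\tau$. Fix $y_0\in B_R$, write $s=|y-y_0|$, and define on $B_1(y_0)$
\[
\Psi_\pm(y)=\frac{|y|^2}2+\tau\psi(y)\pm\Big(\frac{s^4}{48}+M\tau^2\Big),\qquad g_\pm=f(\nabla\Psi_\pm)\det D^2\Psi_\pm ,
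\]
where $M$ is to be chosen. Almost everywhere on this ball,
\[
\|D^2\Psi_\pm-I_d\|\le\kappa\tau+s^2/4\le1/2,\qquad|\nabla\Psi_\pm(y)-y|\le C\tau+s^3/12 .
\]
So $\Psi_\pm$ is convex, and its gradient is Lipschitz and injective. Since $\log f$ is locally Lipschitz, these bounds and \eqref{step1} give
\[
|\log f^\tau-\log g_\pm-w|\le C_1(\tau+s^2)\quad\text{a.e.\ on }B_1(y_0),
\]
with $C_1$ independent of $M$, $\tau$ and $y_0\in B_R$. Choose $M=C_1+12C_1^2$. Then $s^4/(48\tau)+M\tau\ge C_1(\tau+s^2)$. Consider the open sets
\[
U_\pm=\{y\in B_1(y_0):\pm(\Phi-\Psi_\pm)>0\}=\Big\{y\in B_1(y_0):\pm w>\frac{s^4}{48\tau}+M\tau\Big\}.
\]
By the choice of $M$,
\begin{equation}\label{strict}
f^\tau>g_+\ \text{ a.e.\ on }U_+,\qquad f^\tau<g_-\ \text{ a.e.\ on }U_- .
\end{equation}
By Step 2, $\tau|w|<1/48$ on $\overline{B}_{R+1}$ for small $\tau$. Then $U_\pm$ has compact closure in $B_1(y_0)$, and $\Phi=\Psi_\pm$ on $\partial U_\pm$.

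\emph{Step 4: comparison.} We use Aleksandrov's inclusion \cite[Lemma 1.4.1]{Gutierrez}: if two convex functions satisfy $u_1>u_2$ in a bounded open set $U$ and $u_1=u_2$ on $\partial U$, then $\partial u_1(U)\subset\partial u_2(U)$. Indeed, if $z\in\partial u_1(y)$ with $y\in U$, then $y'\mapsto u_2(y')-z\cdot y'$ is smaller at $y$ than anywhere on $\partial U$, so it has an interior minimum.

On $U_+$ this gives $\partial\Phi(U_+)\subset\nabla\Psi_+(U_+)$. Since $\nabla\Phi$ pushes $\mu^\tau$ to $\mt$,
\[
\int_{U_+}f^\tau dy\le\mt\big(\nabla\Psi_+(U_+)\big)=\int_{U_+}g_+\,dy .
\]
On $U_-$ it gives $\nabla\Psi_-(U_-)\subset\partial\Phi(U_-)$. Hence $\nabla\Phi^*(z)\in U_-$ for a.e.\ $z\in\nabla\Psi_-(U_-)$. Since $\nabla\Phi^*$ pushes $\mt$ to $\mu^\tau$,
\[
\int_{U_-}g_-\,dy=\mt\big(\nabla\Psi_-(U_-)\big)\le\int_{U_-}f^\tau dy .
\]
By \eqref{strict}, both open sets are null, and so they are empty. In particular, $|w(y_0)|\le M\tau$.
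\end{proof}

\subsection{The Convergence of Optimal Policies}

We now have a pointwise bound for $w$ on balls, and the integral bound \eqref{tails} for its tails. The following lemma shows that these two suffice.

\begin{Lemma}\label{lem:par}
Let $g$ be a locally bounded Borel function, and put
\[
u(t,x)=\int p(T,y;t,x)g(y)\,dy,\qquad\bar u(x)=\int p(x,y)|g(y)|\,dy .
\]
If $0<t_0<T$, let $N=\inf_{B_R}\bar u$. If $t_0=0$, let $N=\sup_{B_{R+1}}\bar u$. Whenever $N<\infty$,
\[
|u(t,x)|+\sqrt{T-t}\,|\nabla u(t,x)|\le C_{t_0,R}\Big(\sup_{B_{R+3}}|g|+N\Big)\quad\text{on }(t_0,T)\times B_R .
\]
\end{Lemma}

\begin{proof}
By truncation, \eqref{kernel} and (P2), we may assume that $g$ is bounded. Then $|u|\le\sup_{B_{R+3}}|g|+u_0$, where $u_0(t,x)=\int_{|y|\ge R+3}p(T,y;t,x)|g(y)|\,dy$. As $t\uparrow T$, $u_0$ tends to zero uniformly on $B_{R+2}$. Extended by zero, it is therefore a nonnegative weak solution in $(0,T+1)\times B_{R+2}$.

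Apply (P1) with $T''=T$, and let $s\downarrow0$. For $x,x'\in B_{R+1}$ we get $u_0(t,x)\le C_{t_0,R}\,\bar u(x')$ when $t\ge t_0>0$. Taking $x'=x$, we also get $u_0(t,x)\le C_R\,\bar u(x)$ for all $t>0$. This bounds $u$ on $(t_0,T)\times B_{R+1}$. The gradient bound follows from (P2) with $r^2=\min\{1,(T-t)/2\}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
Steps 1--3 treat $q=2$, with $\tau=1/k$.

\emph{Step 1: the pointwise bound.} Enlarge $R$ so that $K_0\subset B_R$. We apply Lemma \ref{lem:par} to $g=e^\psi(e^w-1)/\tau$ and to $g=e^\psi$, for which $u=(h^\tau-h)/\tau$ and $u=h$, respectively. In both cases $\sup_{B_{R+3}}|g|\le C$, by Proposition \ref{prop:sup}. Also $\bar u(x_K)\le C$ for each regular set $K$, by \eqref{tails} and the definition of regularity. For $t_0>0$ this gives $N\le C$.

Suppose that $t_0=0$ and $\mi$ has full support. Choose regular sets $K_1,\dots,K_{d+1}$ inside unit balls around the vertices of a large simplex, so that the convex hull of the points $x_{K_i}$ always contains $B_{R+1}$. By Assumption \ref{reg}(i), $e^{\kappa|x|^2/2}\bar u(x)$ is convex. Hence $N\le C$ again.

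The function $h$ is bounded below by a positive constant on $(0,T)\times B_R$. Indeed, $e^\psi$ is positive and continuous, and a reference path started in this set ends in a fixed ball with probability at least $1/2$. Therefore $v^\tau=(h^\tau/h-1)/\tau$ satisfies
\begin{equation}\label{vtau}
|v^\tau|+\sqrt{T-t}\,|\nabla v^\tau|\le C,\qquad\frac{\alpha^\tau-\ha}\tau=\frac{\nabla v^\tau}{1+\tau v^\tau}\qquad\text{on }(t_0,T)\times B_R .
\end{equation}
This proves \eqref{point}.

\emph{Step 2: the linear problem.} Put
\[
\chi^\tau=\frac2\tau\big(e^{w/2}-1\big),\qquad Z^\tau=\frac2\tau\big(\sqrt A\,e^{w/2}-1\big).
\]
By \eqref{hell} and \eqref{local}, each sequence $\tau\downarrow0$ has a subsequence along which $Z^\tau\rightharpoonup Z$ in $L^2(\hp)$, and $\chi^\tau\rightharpoonup\chi$ in $L^2(B_n)$ for every $n$. The function $e^{-w/2}(Z^\tau-\chi^\tau)=2(\sqrt A-1)/\tau$ depends only on $x$. By Proposition \ref{prop:sup}, it converges weakly to $Z-\chi$ in $L^2(\R^d\times B_n,\hp)$. Hence $Z=\zeta(x)+\chi(y)$ for some $\zeta$. Moreover,
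\[
\frac1\tau\Big(\frac{d\pi^\tau}{d\hp}-1\Big)=Z^\tau+\frac\tau4(Z^\tau)^2,
\]
and the last term tends to zero in $L^1(\hp)$. Testing against bounded functions of $x$ gives the first equation in \eqref{lin}. Testing against $u(y)$ and using \eqref{weak} gives the second.

For uniqueness, let $Z'=\zeta'+\chi'$ be the difference of two solutions. It is orthogonal in $L^2(\hp)$ to all bounded functions of $x$ alone or of $y$ alone. Let $T_n$ be the truncation to $[-n,n]$, and put $Z'_n=T_n(\zeta')+T_n(\chi')$. Since $T_n$ is odd and $1$-Lipschitz, $|Z_n'|\le|Z'|$. By dominated convergence, $0=\int Z'Z_n'\,d\hp\to\int(Z')^2d\hp$. Thus $Z'=0$. As $\hp$ is equivalent to $\mi\otimes dy$, the function $\chi'$ is constant.

We also claim that $Z\ne0$. Otherwise $\int\nabla u\cdot\nabla\psi\,d\mt=0$ for all $u\in C_c^\infty$, and hence for all $u\in C_c^1$. Take $u=\psi\,\eta(\cdot/n)$, where $\eta$ is a cutoff function equal to one on $B_1$. The term containing $\nabla\eta$ is bounded by $C\int_{|y|\ge n}|y|^2d\mt$, which tends to zero. So $\Lambda=0$, a contradiction. By the first equation in \eqref{lin}, it follows that $\chi$ is not constant.

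\emph{Step 3: the first-order correction.} For $0<t<T$ we have
\[
v^\tau(t,x)=\int\Big(\chi^\tau+\frac\tau4(\chi^\tau)^2\Big)d\hp_{t,x}.
\]
By \eqref{kernel} and \eqref{tails}, $\chi^\tau$ is bounded in $L^2(\hp_{t,x})$. Hence $\chi\in L^2(\hp_{t,x})$, and $v^\tau(t,x)\to v(t,x)$ along the subsequence of Step 2. The functions $hv^\tau$ are locally bounded solutions of the backward equation. By (P2), $\nabla v^\tau\to\nabla v$ locally uniformly in $(0,T)\times\R^d$. The limit $\nabla v$ does not depend on the subsequence, so \eqref{vtau} and dominated convergence give \eqref{profile}.

For $\mi$-a.e.\ $x$ we have $\chi\in L^2(\hp_x)$. Under $\widehat\QQ(\cdot\,|X_0=x)$, the martingale $v(t,X_t)$ converges to $\chi(X_T)$ as $t\uparrow T$. Since $\chi$ is not constant, $\nabla v\not\equiv0$.

Finally, let $\QQ^\tau$ be the path law associated with $\pi^\tau$. By Girsanov's theorem,
\[
\frac12\E^{\QQ^\tau}\int_0^T|\alpha^\tau-\ha|^2(t,X_t)\,dt=H(\pi^\tau|\hp)\ge\frac{\tau^2}4\|Z^\tau\|_{L^2(\hp)}^2,
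\]
and $\liminf\|Z^\tau\|_{L^2(\hp)}\ge\|Z\|_{L^2(\hp)}>0$. Together with Proposition \ref{prop:energy}, this proves (i) for $q=2$.

\emph{Step 4: general $q>1$.} An optimal plan $\pi_k$ exists by the compactness argument of Proposition \ref{prop:EL}. Let $\mu_k$ be its second marginal and $r_k=W_2(\mu_k,\mt)$. By Proposition \ref{prop:energy},
\begin{equation}\label{cost}
H(\pi^\tau|\Pe)=V-\Lambda\tau+o(\tau),\qquad W_2(\mu^\tau,\mt)\sim\sqrt\Lambda\,\tau .
\end{equation}
Using $\pi^\tau$ with small $\tau$ as a competitor shows that $V^k<V$, so $r_k>0$. Also $r_k\to0$, because $kr_k^q/q\le V$.

Let $\pi$ be any plan of finite entropy, with second marginal $\mu$. Compare $\pi_k$ with $(1-\e)\pi_k+\e\pi$, use the convexity of $H$ and of $W_2^2$, and let $\e\downarrow0$. This gives
\[
0\le H(\pi|\Pe)-H(\pi_k|\Pe)+\frac k2r_k^{q-2}\big(W_2^2(\mu,\mt)-r_k^2\big).
\]
Hence $\pi_k=\pi^{\tau_k}$ with $\tau_k=r_k^{2-q}/k$, and $\ha^k=\alpha^{\tau_k}$.

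Comparing the optimality inequalities for two values of $\tau$ shows that $\tau\mapsto W_2(\mu^\tau,\mt)$ is nondecreasing. It is positive by \eqref{cost}. So $r_k\to0$ forces $\tau_k\to0$. Then $kr_k^{q-1}=r_k/\tau_k\to\sqrt\Lambda$, which yields $\tau_k\sim\e_k$. Lastly, \eqref{cost} gives
\[
V-V^k=\Lambda\tau_k-\frac{r_k^2}{q\tau_k}+o(\tau_k)\sim\frac{q-1}q\Lambda\e_k .
\]
The remaining assertions follow from Steps 1--3 with $\tau=\tau_k$.
\end{proof}

\section{Conclusion}

In the setting of \cite{MTX}, the soft-constrained bridge equals the classical one beyond a finite penalty level. The same is true for the penalty $W_2$ exactly when the target has finite Fisher information. For $W_2^q$ with $q>1$ and regular data, a bias of exact order $k^{-1/(q-1)}$ remains, and its leading term is given by a linear problem.

The two exactness theorems need no regularity of the drift beyond Assumption \ref{standing}. The expansion of the policies uses Assumption \ref{reg}, and we have not determined their rate of convergence for rougher data.

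\end{document}
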